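\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\e}{\mathbb{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{From weak to strong chaos in Gaussian spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two copies of a Gaussian Hamiltonian of variance at most $N$ on an arbitrary configuration space, with correlation $t\in(0,1)$, and the cross overlap defined by its covariance. This overlap always has mean Gibbs variance $O(N^{-1/2})$, which is a weak form of chaos. We prove that it concentrates around a constant if and only if this rate improves to $o(N^{-1/2})$, and if and only if the free energy is asymptotically Gaussian, possibly degenerate, at the scale $\sqrt N$. For large $N$, the overlap is always determined up to a small error by a bounded number of nonrandom functions of the two configurations. It concentrates around a constant whenever the model has a transitive symmetry group generated by involutions of vanishing influence.
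\end{abstract}

\section{Introduction and main results.}

Fisher and Huse \cite{FH86} and Bray and Moore \cite{BM87} predicted that a slight change of parameters can relocate the low-lying states of a spin glass. For mixed $p$-spin models, chaos in disorder has been established under various assumptions in \cite{Cha09a,Chen14,Chen17,Eld20}, and chaos in temperature in \cite{Pan16,AL26}. Chen and Panchenko \cite{CP} distinguished two forms of the phenomenon. In \emph{weak} chaos, the overlap between the original and the perturbed system concentrates around its Gibbs average, which may depend on the disorder. In \emph{strong} chaos it concentrates around a constant. They derived the weak form from Ghirlanda-Guerra identities for the coupled system, and bounded the overlap in terms of the Parisi measures. In this paper we ask what separates the two forms of chaos in disorder, and what the Gibbs average can depend on when they differ. Both questions can be answered for all Gaussian Hamiltonians at once.

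A \emph{system} consists of a probability space $(\Sigma,\nu)$, a measurable map $x$ from $\Sigma$ to the unit ball of some $\Reals^M$, and a number $N>0$. For a standard Gaussian vector $g\in\Reals^M$, its Hamiltonian, partition function and normalized free energy are
\[
H(\sigma)=\sqrt N\, g\cdot x(\sigma),\qquad Z=\int e^{H(\sigma)}d\nu(\sigma),\qquad f(g)=\frac{\log Z}{\sqrt N}.
\]
The Gibbs measure is $e^H\nu/Z$. Any nonrandom part of the Hamiltonian can be absorbed into $\nu$. Since $N$ is only a bound on the variance of $H$ and need not be related to the size of $\Sigma$, arbitrarily low temperatures are allowed. We write
\[
\kappa=\e(f-\e f)^3=N^{-3/2}\,\e(\log Z-\e\log Z)^3 .
\]

Given $t\in[0,1)$, let $g^1,g^2$ be jointly Gaussian copies of $g$ with cross covariance $t\,\Id$. Sample $\sigma$ and $\rho$ independently from the two Gibbs measures, denote the average over them by $\la\cdot\ra$, and define the cross overlap $Q_t=x(\sigma)\cdot x(\rho)$. In a mixed $p$-spin model this is a multiple of $\sum_p\beta_p^2R(\sigma,\rho)^p$, and in the Edwards-Anderson model it is the link overlap. Weak and strong chaos are the vanishing of
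\[
W(t)=\e\bigl\la (Q_t-\la Q_t\ra)^2\bigr\ra\quad\mbox{and}\quad
D(t)=\e\bigl\la (Q_t-\e\la Q_t\ra)^2\bigr\ra,
\]
respectively. In a sequence of systems all the data may vary, and we omit the index.

\smallskip\noindent
\textbf{When weak chaos is strong.} Our first result shows that the difference between the two forms can be read from the rate in the weak one, or from the free energy of a single system.

\begin{theorem}\label{ThEq}
Every system satisfies
\begin{equation}\label{weak}
W(t)\le \frac{2}{\sqrt{(1-t)N}}+\frac{1}{(1-t)N}.
\end{equation}
For any sequence of systems with $N\to\infty$, the following are equivalent:
\begin{enumerate}
\item[\rm(a)] $D(t)\to0$ for some $t\in(0,1)$;
\item[\rm(b)] $D(t)\to0$ for all $t\in[0,1)$;
\item[\rm(c)] $\sqrt N\,W(t)\to0$ for some, or equivalently all, $t\in(0,1)$;
\item[\rm(d)] every subsequential limit in law of $(\log Z-\e\log Z)/\sqrt N$ is Gaussian, possibly with variance zero;
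\item[\rm(e)] $\kappa\to0$.
\end{enumerate}
\end{theorem}

Chatterjee \cite{Cha08,Cha09a} showed that a vanishing cross overlap corresponds to superconcentration, which is the case of variance zero in (d). Chen, Dey and Panchenko \cite{CDP17} deduced a central limit theorem from strong chaos in mixed $p$-spin models with external field, and our proof that (b) implies (d) is their argument. The main point of Theorem \ref{ThEq} is the converse, together with (c), and we have not found these in the literature.

As in \cite{CP}, one can also couple two different systems and decorrelate only a part of the disorder. Take two systems with the same $M$ and $N$, with maps $x^1,x^2$ and third moments $\kappa_1,\kappa_2$. Let the pairs $(g_i^1,g_i^2)$ be jointly Gaussian and independent over $i\le M$. Suppose that for some $\I\subseteq\{1,\ldots,M\}$,
\begin{equation}\label{corr}
{\rm corr}(g_i^1,g_i^2)=t\in[0,1)\quad\mbox{for all } i\in\I,
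\end{equation}
the other correlations being arbitrary. Let $Q_\I=\sum_{i\in\I}x_i^1(\sigma)x_i^2(\rho)$.

\begin{theorem}\label{ThTwo}
We have $\kappa_1,\kappa_2\ge0$. There is a universal constant $C$ such that, under (\ref{corr}),
\[
\e\bigl\la |Q_\I-\e\la Q_\I\ra|\bigr\ra\le \frac{C}{\sqrt{1-t}}\Bigl(\kappa_1^{1/84}+\kappa_2^{1/84}+N^{-1/4}\Bigr).
\]
\end{theorem}

We have not tried to optimize the exponents. Strong chaos does fail in some systems.

\smallskip\noindent
\textit{Example 1.} Let $\nu$ be uniform on $\{-1,1\}^{n+1}$, let $H=\sum_{i=1}^n(g_i+g_i'\sigma_0)\sigma_i$ and let $N=2n$. Then $2Z=Z_++Z_-$, where $Z_\pm=\prod_i\cosh(g_i\pm g_i')$ are independent. Hence $f-\e f$ converges to the centered maximum of two i.i.d.\ nondegenerate Gaussian variables. By Theorem \ref{ThEq}, for every $t\in(0,1)$ strong chaos fails and $W(t)$ is of exact order $N^{-1/2}$.

\smallskip\noindent
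\textbf{Phases.} In Example 1 the disorder chooses between the two phases $\sigma_0=\pm1$. Our next result says that a choice of this kind is the only obstruction to strong chaos. We use the convention $0^0=1$.

\begin{theorem}\label{ThPh}
For every $\eps>0$ and $t_0\in(0,1)$ there is an integer $m$ with the following property. For every system with $N\ge m$, there are integers $1\le k_1,\ldots,k_m\le m$ and a nonrandom map $\theta$ from $\Sigma$ to the unit ball of $\Reals^m$ such that
\begin{equation}\label{ph1}
\e\bigl\la|\theta(\sigma)-\la\theta(\sigma)\ra|\bigr\ra\le\eps
\end{equation}
and, for all $t\in[0,t_0]$,
\begin{equation}\label{ph2}
\e\Bigl\la\Bigl|Q_t-\sum_{i\le m}t^{k_i-1}\theta_i(\sigma)\theta_i(\rho)\Bigr|\Bigr\ra\le\eps .
\end{equation}
\end{theorem}

We think of $\theta(\sigma)$ as the phase of $\sigma$. By (\ref{ph1}), a typical disorder selects one phase, and by (\ref{ph2}), the cross overlap is a function of the two selected phases. Rounding $\theta$ gives a nonrandom partition of $\Sigma$ such that the cells containing $\sigma$ and $\rho$ determine $Q_t$ up to a mean error $2\eps$. The number of cells is bounded in terms of $\eps$ and $t_0$ only. The proof is by compactness and gives no explicit bound on $m$.

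\smallskip\noindent
\textbf{Models with symmetry.} Suppose that a group $\Gamma$ acts transitively on $\Sigma$ and preserves $\nu$, and that $x(\gamma\sigma)=\pi(\gamma)x(\sigma)$ for an orthogonal representation $\pi$ on $\Reals^M$. Suppose also that $\Gamma$ is generated by a set $\mathcal S$ of involutions, and define the maximal influence
\[
\iota=\sup_{\gamma\in\mathcal S}\int|x(\gamma\sigma)-x(\sigma)|^2\,d\nu(\sigma).
\]

\begin{theorem}\label{ThSym}
A sequence of such systems with $N\to\infty$ and $\iota\to0$ satisfies {\rm(a)--(e)}.
\end{theorem}

\noindent
\textit{Example 2.} Let $\nu$ be uniform on $\{-1,1\}^n$ and let $H=\sum_Sb_Sg_S\prod_{i\in S}\sigma_i$, where $S$ ranges over the edges of any hypergraph. Taking $N=\sum_Sb_S^2$ and letting $\mathcal S$ be the single spin flips, we get $\iota=4N^{-1}\max_i\sum_{S\ni i}b_S^2$. Thus strong chaos and (d) hold as soon as $N\to\infty$ and no spin carries a positive fraction of the variance. Example 1 shows that the last condition cannot be dropped.

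\smallskip\noindent
\textit{Example 3.} For a fixed finite mixture of $p$-spin Hamiltonians on $n$ spins we have $\iota=O(1/n)$, using spin flips on the cube and reflections on the sphere. A Gaussian field ($p=1$) is allowed, but a nonrandom one is not. By Theorems \ref{ThTwo} and \ref{ThSym}, if two such mixtures both contain the $p$-spin term and its couplings have correlation $t\in[0,1)$, then $R(\sigma,\rho)^p$ concentrates around its expectation.

\smallskip
These examples illustrate the criterion, and we do not claim that each special case is new. None of our results concerns two systems with identical disorder.

Several ideas in the proofs come from earlier work. All the conditions in Theorem \ref{ThEq} will be compared with the operator norm of a smoothed Hessian of $f$. A small Hessian gives a central limit theorem by the second order Poincar\'e inequality \cite{Cha09b,NPR09}, and the converse is known within a fixed Wiener chaos \cite{NuP05,NPR09}. Proposition \ref{PropSkew} below is a converse for convex functions. The inequality $\kappa\ge0$ follows from Chen's convexity theorem \cite{Chen23}, and our identity (\ref{skewid}) is a second order expansion of the control representation used there and in \cite{AC15}. Lemma \ref{LemDec} is a version of the regularity lemma for Gaussian polynomials \cite{DS14,HMP24,Jon26}. Finally, we use the fact that the law of the disorder given a Gibbs sample is log-concave. This appears, also in combination with a transitive symmetry, in \cite{BoM26}, where the method is credited to earlier work on the Sherrington-Kirkpatrick model.

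\section{The Hessian of the free energy and coupled systems.}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm and $\preceq$ for the order on symmetric matrices. The function $f$ has bounded derivatives of all positive orders, and
\[
\nabla f=\la x\ra,\qquad K:=\nabla^2f=\sqrt N\bigl(\la xx^T\ra-\la x\ra\la x\ra^T\bigr)\succeq0 .
\]
In particular, $f$ is convex and $1$-Lipschitz. Let $f=\sum_{k\ge0}f_k$ be its Wiener chaos expansion and let $c_k=\e|\nabla f_k|^2$. Then $\sum_kc_k\le1$ and $\e|\nabla^2f_k|^2=(k-1)c_k$. Let $P_s\varphi(y)=\e\varphi(sy+\sqrt{1-s^2}\,g)$, so that $P_s$ multiplies the $k$th chaos by $s^k$.

Let $B$ be a standard Brownian motion in $\Reals^M$ with filtration $(\F_t)$, and define
\[
v_t=\e[\nabla f(B_1)\,|\,\F_t],\qquad A_t=\e[K(B_1)\,|\,\F_t],\qquad \alpha(t)=\bigl(\e\|A_t\|^2\bigr)^{1/2}.
\]
Both $v_t$ and $A_t$ are functions of $B_t$, and $A_t$ is the derivative of $v_t$ in $B_t$. Moreover,
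\begin{equation}\label{Alaw}
A_{s^2}\stackrel{d}{=}P_sK(g)=\sum_{k\ge2}s^{k-2}\nabla^2f_k(g).
\end{equation}
We will use Bessel's inequality in the following form. If $\zeta$ is a standard Gaussian vector independent of a $\sigma$-algebra $\G$ and $\e[Y\zeta^T|\G]=T$, then $\Cov(Y|\G)\succeq TT^T$.

\begin{lemma}\label{LemA}
For $t<1$, we have $0\preceq A_t\preceq(1-t)^{-1/2}\Id$ and
\[
\Cov(\nabla f(B_1)\,|\,\F_t)\succeq(1-t)A_t^2 .
\]
\end{lemma}
\begin{proof}
Let $\zeta=(B_1-B_t)/\sqrt{1-t}$. Gaussian integration by parts gives $\e[\nabla f(B_1)\zeta^T|\F_t]=\sqrt{1-t}\,A_t$. Both claims follow from Bessel's inequality and $|\nabla f|\le1$.
\end{proof}

\begin{lemma}\label{LemR}
For a sequence of systems, the following are equivalent: $\alpha(t)\to0$ for some $t\in(0,1)$; $\e\|\nabla^2f_k\|^2\to0$ for all $k\ge2$; $\alpha(t)\to0$ for all $t\in[0,1)$.
\end{lemma}
\begin{proof}
Let $a_k=(\e\|\nabla^2f_k\|^2)^{1/2}\le\sqrt k$. By (\ref{Alaw}), $\alpha(s^2)\le\sum_ks^{k-2}a_k$, so the second condition implies the third. The third implies the first. Assume the first, and suppose by induction that $a_l\to0$ for $2\le l<k$. Since $A$ is a martingale, $\alpha$ is nondecreasing, so $\alpha(s^2)\to0$ for all small $s>0$. Then (\ref{Alaw}) gives $\limsup a_k\le\sum_{l>k}s^{l-k}\sqrt l$, and we let $s\downarrow0$.
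\end{proof}

We first compare the Hessian with the two variances of the cross overlap.

\begin{proposition}\label{PropVar}
For $t\in[0,1)$, we have $(1-t)^2\alpha(t)^4\le D(t)$ and
\begin{equation}\label{Wtwo}
2(1-t)\alpha(t)^3\le\sqrt N\,W(t)\le2\alpha(t)+\frac1{(1-t)\sqrt N}.
\end{equation}
\end{proposition}
\begin{proof}
The scalar product of two independent vectors with means $m_1,m_2$ and covariances $C_1,C_2$ has variance
\begin{equation}\label{varprod}
\Tr C_1C_2+m_1\cdot C_2m_1+m_2\cdot C_1m_2 .
\end{equation}
Realize $g^1,g^2$ as the endpoints of two Brownian motions that agree with $B$ up to time $t$ and have independent increments afterwards. Given $\F_t$, the vectors $x(\sigma),x(\rho)$ are i.i.d. Their covariance $C_t$ dominates $\Cov(\nabla f(B_1)|\F_t)$. By (\ref{varprod}) and Lemma \ref{LemA},
\[
D(t)\ge\e\Var(Q_t|\F_t)\ge\e\|C_t\|^2\ge(1-t)^2\e\|A_t\|^4 .
\]
Next, apply (\ref{varprod}) given $g^1,g^2$, and then condition on $\F_t$. With $S_t=\e[\nabla f(B_1)\nabla f(B_1)^T|\F_t]$, we get
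\[
W(t)=N^{-1}\e\Tr A_t^2+2N^{-1/2}\e\Tr A_tS_t .
\]
Here $\Tr S_t\le1$ and $S_t\succeq(1-t)A_t^2$. Therefore $\Tr A_t^2\le(1-t)^{-1}$ and
$(1-t)\Tr A_t^3\le\Tr A_tS_t\le\|A_t\|$, which gives (\ref{Wtwo}).
\end{proof}

The next estimate is the key to Theorems \ref{ThEq} and \ref{ThTwo}. It uses only that $f$ is smooth, convex and $1$-Lipschitz, with bounded derivatives.

\begin{proposition}\label{PropSkew}
With $V=\int_0^1v_s\,ds$, we have
\begin{equation}\label{skewid}
\kappa=3\,\e\bigl[V\cdot K(B_1)V\bigr]\ge0 .
\end{equation}
Moreover, for $a\in[0,1)$ and $0<\delta\le(1-a)/2$,
\begin{equation}\label{skewineq}
\alpha(a)^{3/2}\le2\kappa^{1/2}\delta^{-3/2}+5\delta^{1/2}(1-a)^{-7/4}.
\end{equation}
\end{proposition}
\begin{proof}
Below, $f,\nabla f,K$ are evaluated at $B_1$. Let $\bar f=f-\e f$ and $L=\int_0^1|v_s|^2ds$. By It\^o's formula, $\bar f=\int_0^1v_s\cdot dB_s$ and $\kappa=3\e\bar fL$. Since $|v_s|\le1$, Girsanov's theorem gives
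\[
\e\,\Phi(B_1-\lambda V)\exp\bigl(\lambda\bar f-\lambda^2L/2\bigr)=\e\Phi(B_1)
\]
for all $\lambda$ and all continuous $\Phi$ of polynomial growth. Taking $\Phi=(f-\e f)^2$ and differentiating once at $\lambda=0$, we get $2\e\bar f\,(\nabla f\cdot V)=\kappa$. Taking $\Phi=f-\e f$ and differentiating twice, we get
\[
\e\, V\cdot KV-2\e\bar f\,(\nabla f\cdot V)+\e\bar f(\bar f^2-L)=0 .
\]
The last two terms equal $-\kappa$ and $2\kappa/3$, which proves (\ref{skewid}).

To prove (\ref{skewineq}), we keep only the part of the fluctuation of $V$ that comes from a short Brownian bridge. Let $b=a+\delta$ and let $\G$ be generated by $B_s$ for $s\notin(a,b)$. Put $\psi(s)=(s-a)(b-s)$, so that $\int_a^b\psi=\delta^3/6$ and $\int_a^b\psi'^2=\delta^3/3$. The vector
\[
\zeta=\sqrt{3/\delta^3}\int_a^b\psi'(s)\,dB_s
\]
is standard Gaussian and independent of $\G$. Its covariance with $B_s$ for $s\in[a,b]$ is $\sqrt{3/\delta^3}\,\psi(s)\Id$. Integrating by parts conditionally on $\G$,
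\[
\e[V\zeta^T|\G]=\sqrt{\delta^3/12}\,\bar A,\quad\mbox{where}\quad
\bar A=\frac6{\delta^3}\int_a^b\psi(s)\,\e[A_s|\G]\,ds .
\]
The matrix $K$ is $\G$-measurable and nonnegative, and $\bar A$ is a function of $(B_a,B_b)$. Hence (\ref{skewid}) and Bessel's inequality give
\begin{equation}\label{bridge}
\frac\kappa3\ge\frac{\delta^3}{12}\,\e\Tr K\bar A^2=\frac{\delta^3}{12}\,\e\Tr A_b\bar A^2 .
\end{equation}
Consider the seminorm $\|Y\|_*=(\e\Tr A_bY^2)^{1/2}$ on random symmetric matrices. By the martingale property, $\|A_a\|_*^2=\e\Tr A_a^3\ge\alpha(a)^3$. By Jensen's inequality, the martingale property and (\ref{Alaw}),
\[
\e|\bar A-A_a|^2\le\e|A_b|^2-\e|A_a|^2=\sum_{k\ge2}(b^{k-2}-a^{k-2})(k-1)c_k\le\frac{2\delta}{(1-b)^3}.
\]
Lemma \ref{LemA} then gives $\|\bar A-A_a\|_*^2\le2\delta(1-b)^{-7/2}$. Since $1-b\ge(1-a)/2$, the triangle inequality and (\ref{bridge}) yield (\ref{skewineq}).
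\end{proof}

To pass from the Hessian back to the overlap, we need a quantitative form of weak chaos. Given $\I$ and $t<1$, write the coordinates of $g$ in $\I$ as
\[
g_\I=\sqrt t\,w+\sqrt{1-t}\,z,
\]
where $w,z,g_{\I^c}$ are independent standard Gaussian vectors. Call a random vector $e$ supported on $\I$ \emph{admissible} if $(e,w,g_{\I^c})$ is independent of $z$ and the conditional law of $\sigma$ given $(e,g)$ is the Gibbs measure. For $s\in(0,1)$, let
\[
\Delta(s,t)=7(1-s)^{1/6}(1-t)^{-1/2}+\bigl((1-t)N\bigr)^{-1/4}.
\]

\begin{lemma}\label{LemDir}
If $e$ is admissible, then
\[
\e\bigl\la|e\cdot(x(\sigma)-P_s\nabla f(g))|\bigr\ra\le\Delta(s,t)\,(\e|e|^2)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\varphi$ be smooth, convex and $1$-Lipschitz with bounded Hessian. For a fixed unit vector $e$ supported on $\I$ and any $\lambda\in\Reals$, integration by parts in $z$ gives
\begin{equation}\label{second}
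\e_z\,\partial_e^2\varphi(g+\lambda e)\le(1-t)^{-1/2}.
\end{equation}
Taking $\varphi=f$, we get for admissible $e$
\begin{equation}\label{thermal}
\e\bigl\la(e\cdot(x(\sigma)-\nabla f))^2\bigr\ra=N^{-1/2}\e\,e\cdot Ke\le\bigl((1-t)N\bigr)^{-1/2}\e|e|^2 .
\end{equation}

Now split $z=\sqrt{1-\eta}\,z'+\sqrt\eta\,z''$, where $\eta\in(0,1)$ and $z',z''$ are independent standard Gaussian vectors, independent of $(e,w,g_{\I^c})$. Let $\e''$ denote the expectation in $z''$. For a fixed unit vector $e$ and $\lambda>0$, consider the quotient $q=(\varphi(g+\lambda e)-\varphi(g))/\lambda$. By convexity and (\ref{second}),
\[
\e_z|q-\partial_e\varphi|=\e_z(q-\partial_e\varphi)\le\frac{\lambda}{2\sqrt{1-t}}.
\]
Since $q$ is $2/\lambda$-Lipschitz in $g$, the Poincar\'e inequality gives $\e''|q-\e''q|\le2\sqrt\eta/\lambda$. We take $\lambda=\eta^{1/4}$ and condition on $(e,w,g_{\I^c})$ to obtain, for admissible $e$,
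\begin{equation}\label{quot}
\e|e\cdot(\nabla\varphi-\e''\nabla\varphi)|\le3\eta^{1/4}(1-t)^{-1/2}\,\e|e| .
\end{equation}
This applies to $\varphi=f$ and also to $\varphi=s^{-1}P_sf$, whose gradient is $P_s\nabla f$.

It remains to compare $u=\e''\nabla_\I f$ with $\e''P_s\nabla_\I f$. These are functions of the standard Gaussian vector $\omega=(w,z',g_{\I^c})$, and the second is obtained from the first by multiplying its $k$th chaos by $s^k$. Since $(1-s^k)^2\le k(1-s)$ and the linear map $\omega\mapsto g$ at fixed $z''$ has norm at most one,
\[
\e|u-\e''P_s\nabla_\I f|^2\le(1-s)\,\e|\nabla_\omega u|^2\le(1-s)\,\e|\e''\nabla\nabla_\I f|^2\le\frac{1-s}{(1-t)\eta}.
\]
The last step is integration by parts in $z''$ followed by Bessel's inequality. Adding this error to (\ref{thermal}) and the two instances of (\ref{quot}), with $\eta=(1-s)^{2/3}$, finishes the proof.
\end{proof}

\begin{proposition}\label{PropTwo}
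Consider two systems coupled as in (\ref{corr}), and let $\alpha_1,\alpha_2$ be their functions $\alpha$. For all $s\in(0,1)$,
\[
\e\bigl\la|Q_\I-\e\la Q_\I\ra|\bigr\ra\le4\Delta(s,t)+\alpha_1(s^2)+\alpha_2(s^2).
\]
\end{proposition}
\begin{proof}
Let $f^1,f^2$ be the two free energies, write $g_\I^j=\sqrt t\,w+\sqrt{1-t}\,z^j$, and put $u^j=P_s\nabla_\I f^j(g^j)$. Apply Lemma \ref{LemDir} to the first system with $e=x_\I^2(\rho)$, and then to the second with $e=u^1$. This gives $\e\la|Q_\I-u^1\cdot u^2|\ra\le2\Delta(s,t)$.

Both $g^1$ and $g^2$ are images of one standard Gaussian vector under linear maps of norm one. The gradient of $u^1\cdot u^2$ in that vector has length at most $\|P_s\nabla^2f^1(g^1)\|+\|P_s\nabla^2f^2(g^2)\|$. By the Poincar\'e inequality and (\ref{Alaw}), the standard deviation of $u^1\cdot u^2$ is at most $\alpha_1(s^2)+\alpha_2(s^2)$.
\end{proof}

For Theorems \ref{ThPh} and \ref{ThSym} we need two facts about polynomials of the disorder. For a tensor $h\in(\Reals^M)^{\otimes k}$, let $I_k(h)$ be the associated element of the $k$th chaos. It depends only on the symmetrization of $h$, and $\e I_k(h)^2=k!|h|^2$ for symmetric $h$. We use hypercontractivity, by which all $L^q$ norms with $1\le q<\infty$ are comparable on polynomials of a given degree, uniformly in $M$. We also use the product formula
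\begin{equation}\label{product}
I_k(h)I_l(h')=\sum_{j=0}^{k\wedge l}j!\binom kj\binom lj I_{k+l-2j}(h\otimes_jh')
\end{equation}
for symmetric $h,h'$, where $\otimes_j$ contracts $j$ pairs of indices (see \cite{NP12}). The expansion of $\nabla I_k(h)\cdot\nabla I_l(h')$ is the same, with the $j$th term multiplied by $j$.

For symmetric $h$ and $1\le j<k$, let $\|h\|_j$ be the norm of $h$ as a linear map from $(\Reals^M)^{\otimes j}$ to $(\Reals^M)^{\otimes(k-j)}$. Then
\begin{equation}\label{contr}
|h\otimes_jh'|\le\|h\|_j|h'| .
\end{equation}
A sequence $X=I_k(h)$ with $|h|$ bounded is called \emph{regular} if $\|h\|_j\to0$ for all $1\le j<k$. For any polynomial $X$, define the nonrandom function
\[
\theta_X(\sigma)=\frac{\e\bigl[x(\sigma)\cdot\nabla X(g)\,e^{H(\sigma)}/Z\bigr]}{\e\bigl[e^{H(\sigma)}/Z\bigr]} .
\]

\begin{lemma}\label{LemReg}
If $X$ is regular, then $\e\|\nabla^2X\|^4\to0$ and
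\[
\e\bigl\la(x(\sigma)\cdot\nabla X(g)-\theta_X(\sigma))^2\bigr\ra\to0 .
\]
\end{lemma}
\begin{proof}
By (\ref{product}), the chaos components of the matrix $(\nabla^2X)^2$ have kernels that are constant multiples of $h\otimes_jh$ with $1\le j<k$. Therefore, by (\ref{contr}),
\[
\e\|\nabla^2X\|^4\le\e|(\nabla^2X)^2|^2\le C_k|h|^2\max_j\|h\|_j^2\to0 .
\]
Under $\e\la\cdot\ra$, the conditional density of $g$ given $\sigma$ is proportional to $e^{-\Phi}$, where
\[
\Phi(g)=|g|^2/2-\sqrt N\,g\cdot x(\sigma)+\sqrt Nf(g).
\]
Since $\nabla^2\Phi\succeq\Id$, the Brascamp-Lieb inequality \cite{BL76} bounds the conditional variance of a function of $g$ by the conditional mean of its squared gradient. The function $x(\sigma)\cdot\nabla X(g)$ has conditional mean $\theta_X(\sigma)$ and gradient $\nabla^2X\,x(\sigma)$. So the second quantity in the statement is at most $\e\|\nabla^2X\|^2$.
\end{proof}

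Fix a nonprincipal ultrafilter $\U$ on the index set of a sequence of systems. In the next lemma and in the proof of Theorem \ref{ThPh}, all limits, including those in the definition of regularity, are taken along $\U$. Lemma \ref{LemReg} holds along $\U$ with the same proof. For a sequence $Y$ of random variables or vectors, write $[Y]_q=\lim_\U(\e\la|Y|^q\ra)^{1/q}$.

\begin{lemma}\label{LemDec}
Let $Y$ be a sequence of polynomials of degree at most $d$, bounded in $L^2$, and let $\eta>0$. There are regular sequences $X_1,\ldots,X_m$ of degrees $k_1,\ldots,k_m\ge1$ and a fixed polynomial $p$ such that
\[
[\nabla Y-\nabla p(X_1,\ldots,X_m)]_2\le\eta,
\]
where both gradients are in $g$. Moreover, if $g^1,g^2$ have correlation $t\in[0,1]$, which may vary along the sequence, then for all $q<\infty$,
\begin{equation}\label{gram}
\bigl[\nabla X_i(g^1)\cdot\nabla X_j(g^2)-t^{k_i-1}\delta_{ij}\bigr]_q=0 .
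\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal H_k$ be the Hilbert space of $L^2$-bounded sequences in the $k$th chaos, with norm $[\,\cdot\,]_2$ and null sequences factored out. Let $\mathcal H_{\le d}=\bigoplus_{k\le d}\mathcal H_k$. By hypercontractivity, multiplication is continuous from $\mathcal H_{\le j}\times\mathcal H_{\le l}$ to $\mathcal H_{\le j+l}$.

For $k\ge1$, let $\mathcal R_k$ be the orthogonal complement in $\mathcal H_k$ of all elements $I_k(a\otimes b)$, where $a,b$ are bounded sequences of tensors of orders $j$ and $k-j$ with $1\le j<k$. Choosing $a,b$ to be top singular vectors shows that every element of $\mathcal R_k$ is regular.

Let $\mathcal A_d\subseteq\mathcal H_{\le d}$ be the closed span of the constants and of the products of elements of the spaces $\mathcal R_k$ whose degrees add up to at most $d$. We show by induction that $\mathcal A_d=\mathcal H_{\le d}$, the case $d=0$ being clear. By (\ref{product}), $I_d(a\otimes b)$ differs from $I_j(a)I_{d-j}(b)$ by an element of $\mathcal H_{\le d-1}$. So it lies in $\mathcal A_d$, by the induction hypothesis and continuity of multiplication. Such elements together with $\mathcal R_d$ span a dense subspace of $\mathcal H_d$, which completes the induction.

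Thus $Y$ can be approximated in $\mathcal H_{\le d}$ by a polynomial in finitely many $X_i\in\mathcal R_{k_i}$. The gradients are approximated as well, because $\e|\nabla Y'|^2\le d\,\e Y'^2$ for every polynomial $Y'$ of degree at most $d$. After a linear change of variables within each $\mathcal R_k$, we may assume that $\lim_\U\e\nabla X_i\cdot\nabla X_j=\delta_{ij}$.

The scalar product in (\ref{gram}) has mean $t^{k_i-1}\e\nabla X_i\cdot\nabla X_j$. By the Poincar\'e inequality, its variance is at most
\[
\e\bigl(\|\nabla^2X_i(g^1)\|\,|\nabla X_j(g^2)|+\|\nabla^2X_j(g^2)\|\,|\nabla X_i(g^1)|\bigr)^2,
\]
which tends to zero by Lemma \ref{LemReg} and hypercontractivity. Hypercontractivity also extends (\ref{gram}) from $q=2$ to all $q$.
\end{proof}

\section{Proof of the main results.}

\begin{proof}[Proof of Theorem \ref{ThEq}]
The bound (\ref{weak}) follows from (\ref{Wtwo}) and Lemma \ref{LemA}. Let (R) denote the equivalent conditions of Lemma \ref{LemR}. By (\ref{Wtwo}), both versions of (c) are equivalent to (R). Clearly (b) implies (a), and (a) implies (R) by Proposition \ref{PropVar}. To see that (R) implies (b), apply Proposition \ref{PropTwo} to two copies of the system with $\I=\{1,\ldots,M\}$, let $N\to\infty$ and then $s\uparrow1$, and recall that $|Q_t|\le1$.

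Assume (b). Let $\bar f=f-\e f$ and
\[
\Psi=\int_0^1\nabla f(g)\cdot P_t\nabla f(g)\,dt .
\]
The Gaussian covariance formula gives $\e\bar f\psi(\bar f)=\e\Psi\psi'(\bar f)$ for smooth $\psi$ with bounded derivative. In particular, $\e\Psi=\Var f\le1$. The integrand in $\Psi$ is the conditional mean of $\la Q_t\ra$ given $g^1=g$, so
\[
\e|\Psi-\e\Psi|\le\int_0^1D(t)^{1/2}dt\to0 .
\]
Therefore $\chi(\lambda)=\e e^{i\lambda\bar f}$ satisfies $|\chi'(\lambda)+\lambda\chi(\lambda)\Var f|\le|\lambda|\,o(1)$. It follows that $\chi(\lambda)-\exp(-\lambda^2\Var f/2)\to0$, which gives (d).

By Gaussian concentration, $\bar f$ has uniformly sub-Gaussian tails, so (d) implies (e). Finally, (e) implies (R): in (\ref{skewineq}), pass to the limit along the sequence and then let $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThTwo}]
Nonnegativity of $\kappa_1,\kappa_2$ is contained in (\ref{skewid}). Let $\kappa=\max(\kappa_1,\kappa_2)$ and $u\in(0,1/2]$. Taking $a=1-u$ and $\delta=u^{9/2}$ in (\ref{skewineq}), we get
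\[
\alpha_j(1-u)\le C\bigl(\kappa^{1/3}u^{-9/2}+u^{1/3}\bigr).
\]
Proposition \ref{PropTwo} with $s^2=1-u$ now gives
\[
\e\bigl\la|Q_\I-\e\la Q_\I\ra|\bigr\ra\le\frac{C}{\sqrt{1-t}}\bigl(u^{1/6}+\kappa^{1/3}u^{-9/2}+N^{-1/4}\bigr).
\]
If $0<\kappa\le2^{-14}$, take $u=\kappa^{1/14}$. If $\kappa=0$, let $u\downarrow0$. For $\kappa>2^{-14}$ the claim is trivial, since the left side is at most $2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThPh}]
Suppose that the statement fails for some $\eps$ and $t_0$. Then for each $n$ there is a system with $N\ge n$ for which the conclusion with $m=n$ is false. We work with this sequence and take limits along $\U$. We will find fixed $m,k_1,\ldots,k_m$ and maps $\theta$ such that the left side of (\ref{ph1}) tends to zero, and the supremum over $t\le t_0$ of the left side of (\ref{ph2}) has limit less than $\eps$. This is a contradiction, because $\theta$ can be padded with zero coordinates.

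Let
\[
F_d=\sum_{k\le d}\nabla f_k,\qquad \eps_d^2=\sum_{k>d}\lim_\U c_k .
\]
Since $\sum_kc_k\le1$, we have $\eps_d\to0$ as $d\to\infty$. By orthogonality of the chaoses, $\limsup_{s\uparrow1}[P_s\nabla f-F_d]_2\le\eps_d$. Apply Lemma \ref{LemDir} with $\I=\{1,\ldots,M\}$, take the limit along $\U$, and then let $s\uparrow1$. We obtain
\begin{equation}\label{low}
[e\cdot(x(\sigma)-F_d)]_1\le\eps_d\,[e]_2
\end{equation}
for every $L^2$-bounded sequence $e$ that is admissible for correlations $t$ bounded away from $1$.

The bound (\ref{low}) also holds for $e=\nabla X(g)$, where $X$ is a bounded sequence in the $k$th chaos. Indeed, for fixed $t$ the vector $e'=\e[\nabla X|w]$ is admissible, $[e']_2\le[e]_2$ and $[e-e']_2^2=(1-t^{k-1})[e]_2^2$. Since $[x(\sigma)-F_d]_2\le2$, we can let $t\uparrow1$.

Put $\eta=\eps/9$ and choose $d$ with $\eps_d\le\eta$. Lemma \ref{LemDec}, applied to $f_1+\cdots+f_d$, gives regular $X_1,\ldots,X_m$ and a vector field
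\[
U=\sum_{i\le m}\partial_ip(X_1,\ldots,X_m)\nabla X_i\quad\mbox{with}\quad [F_d-U]_2\le\eta .
\]
Let $\Pi=\sum_i\nabla X_i\nabla X_i^T$. By (\ref{gram}) with $t=1$, the Gram matrix of the vectors $\nabla X_i$ tends to the identity in every $L^q$. Hence $\|\Pi\|\to1$ in every $L^q$ and $[\Pi U-U]_2=0$. For $d'\ge d$ we have $[F_{d'}-U]_2\le2\eta$, while (\ref{low}) gives
\begin{equation}\label{coord}
[\nabla X_i\cdot(x(\sigma)-F_{d'})]_1\le\eps_{d'} .
\end{equation}
Therefore
\[
[\Pi x(\sigma)-U]_1\le[\Pi(x(\sigma)-F_{d'})]_1+[\Pi(F_{d'}-U)]_1\le m\eps_{d'}+2\eta .
\]
Letting $d'\to\infty$ with $m$ fixed, we get $[\Pi x(\sigma)-U]_1\le2\eta$.

Define $\theta(\sigma)$ as the projection of $(\theta_{X_i}(\sigma))_{i\le m}$ onto the unit ball. The vector $(x(\sigma)\cdot\nabla X_i)_{i\le m}$ has squared length at most $\|\Pi\|$. So Lemma \ref{LemReg} implies
\begin{equation}\label{thetaclose}
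[\theta_i(\sigma)-x(\sigma)\cdot\nabla X_i]_2=0\quad\mbox{for } i\le m.
\end{equation}
By (\ref{coord}) and (\ref{thetaclose}), $\theta_i(\sigma)$ is within $\eps_{d'}$ of a function of $g$ alone, for every $d'\ge d$. Thus the left side of (\ref{ph1}) tends to zero.

Let $y(\sigma,g)=\sum_i\theta_i(\sigma)\nabla X_i(g)$. Then $|y|^2\le\|\Pi\|$, and $[y-U]_1\le2\eta$ by (\ref{thetaclose}). Together with (\ref{low}), this shows that for admissible $e$ with $|e|\le1$ and $t\le t_0$,
\begin{equation}\label{replace}
[e\cdot(x(\sigma)-y)]_1\le\eps_d+[F_d-U]_1+[U-y]_1\le4\eta .
\end{equation}
Take any sequence of correlations $t\le t_0$, and put $y^1=y(\sigma,g^1)$ and $y^2=y(\rho,g^2)$. Apply (\ref{replace}) to the first copy with $e=x(\rho)$. Then apply it to the second copy with $e$ equal to the projection of $y^1$ onto the unit ball, which satisfies $[e-y^1]_2=0$. This gives $[Q_t-y^1\cdot y^2]_1\le8\eta$. By (\ref{gram}),
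\[
\Bigl[y^1\cdot y^2-\sum_{i\le m}t^{k_i-1}\theta_i(\sigma)\theta_i(\rho)\Bigr]_1=0 .
\]
The maps $\theta$ do not depend on $t$, and the sequence of correlations was arbitrary. So the supremum over $t\le t_0$ of the left side of (\ref{ph2}) has limit at most $8\eta<\eps$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThSym}]
By Lemmas \ref{LemR} and \ref{LemReg} and the proof of Theorem \ref{ThEq}, it suffices to show that $f_k$ is regular for each $k\ge2$. Write $f_k=I_k(h)$ with $h$ symmetric, so that $|h|\le1$. Since $f(\pi(\gamma)g)=f(g)$, the tensor $h$ is invariant under $\Gamma$. The function $\sigma\mapsto\e\, e^{H(\sigma)}/Z$ is also invariant, hence constant. Thus $\sigma$ has law $\nu$ under $\e\la\cdot\ra$.

We prove that $\|h\|_r\to0$ by induction on $r=1,\ldots,k-1$. Suppose that this holds for all smaller indices, but that $s=\|h\|_r\ge c>0$ along a subsequence. Let $T$ be $h$ viewed as a map on $(\Reals^M)^{\otimes r}$, and let $\mathcal E$ be the eigenspace of $T^*T$ for the eigenvalue $s^2$. It is $\Gamma$-invariant and consists of symmetric tensors. For a unit tensor $a\in\mathcal E$, put $b=Ta/s$. Then $b$ is a symmetric unit tensor,
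\begin{equation}\label{sing}
a=T^*b/s\quad\mbox{and}\quad s=h\cdot(a\otimes b).
\end{equation}

Suppose first that some $\gamma\in\mathcal S$ acts nontrivially on $\mathcal E$. Since $\gamma$ is an involution, we can choose $a$ so that $\pi(\gamma)^{\otimes r}a=-a$. Let $J$ be the orthogonal projection $(\Id-\pi(\gamma))/2$, and let $J_l$ denote its action on the $l$th index of a tensor. The range of $(\Id-J)^{\otimes r}$ is fixed pointwise by $\gamma$, so it is orthogonal to $a$. Hence $a\otimes b$ is orthogonal to the range of $(\Id-J)^{\otimes k}$, and (\ref{sing}) gives
\[
s^2\le\bigl|h-(\Id-J)^{\otimes k}h\bigr|^2\le\sum_{l\le k}|J_lh|^2=\frac{\e|J\nabla f_k|^2}{k!}\le\e\bigl\la|Jx(\sigma)|^2\bigr\ra\le\frac\iota4 .
\]
This is impossible once $\iota<4c^2$.

So, far enough along the subsequence, every generator fixes $\mathcal E$ pointwise. Choose a unit tensor $a\in\mathcal E$ and put $X=I_r(a)$ and $Y=I_{k-r}(b)$. By (\ref{sing}), $\|a\|_j\le\|h\|_j/c\to0$ for $1\le j<r$, so $X$ is regular. Since $X$ is invariant under $\Gamma$, so is $\theta_X$, which is therefore constant on $\Sigma$. Lemma \ref{LemReg} and Jensen's inequality give $\Var(\nabla f\cdot\nabla X)\to0$. As $Y$ is centered and bounded in $L^2$, integration by parts yields
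\begin{equation}\label{final}
\e\,(f-\e f)\,(rXY-\nabla X\cdot\nabla Y)=\e\,Y\,(\nabla f\cdot\nabla X)\to0 .
\end{equation}
On the other hand, by (\ref{product}),
\[
rXY-\nabla X\cdot\nabla Y=\sum_{j=0}^{r\wedge(k-r)}(r-j)\,j!\binom rj\binom{k-r}j I_{k-2j}(a\otimes_jb).
\]
The term $j=r$, if present, vanishes. The terms with $1\le j<r$ tend to zero in $L^2$ by (\ref{contr}). Hence the left side of (\ref{final}) equals
\[
r\,k!\;h\cdot(a\otimes b)+o(1)=r\,k!\,s+o(1).
\]
This contradicts $s\ge c$ and completes the induction.
\end{proof}

\end{document}
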